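# A Sharp Shift Threshold for Schur–Wielandt Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which shifts make Schur–Wielandt deflation backward stable with a constant independent of the number of eigenvalues computed. We treat the version that uses one common shift $\sigma$, deflates one vector at a time and orthonormalizes exactly. Suppose that $\|A\|_2\le1$, that the computed eigenvalues lie in the unit disc and that their residuals are small. If the eigenvalues may be computed in any order, such a constant exists if and only if $|\sigma|>3/\sqrt2$. Below this value, exponentially small residuals can leave a backward error of fixed size, even when the eigenvector matrix is almost unitary. For positive shifts and eigenvalues computed from right to left there is again a threshold, which we characterize and locate between $2.03$ and $3/\sqrt2$. Both thresholds are governed by a semidefinite program on a Cauchy matrix.

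## 1. Introduction

### 1.1. Previous work on the stability of deflation

Schur–Wielandt deflation was introduced by Saad [9, 10] to compute a partial Schur form of a large nonsymmetric matrix $A$ without using its transpose. Once an orthonormal basis $U_j$ of an approximate invariant subspace is known, an eigensolver is applied to $A-\sigma U_jU_j^H$. The vector it returns is orthonormalized against $U_j$ and appended to it. Unlike locking [6], this requires no change to the eigensolver.

Saad bounds the backward error by a recurrence in which step $j$ multiplies the previous bound by $1+\cot\theta_j$. Here $\theta_j$ is the angle between the new eigenvector and the previous subspace. This bound is a posteriori, and it grows exponentially if the angles stay away from $\pi/2$.

Lin, Lu and Bai [7] studied the role of the shift for Hotelling's deflation of a *symmetric* matrix. They prove backward stability, for small residuals, when the gap between the computed and the displaced eigenvalues is comparable to $\|A\|$ and to the shifts. We know of no published counterpart in the nonsymmetric case.

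Our analysis meets two other subjects. One is the nonsingularity of solutions of Sylvester equations, whose algebraic side was studied by Hearon [4]. The other is the exclusion of quantum states [1, 3], from which we borrow a semidefinite program of Johnston, Russo and Sikora [5].

### 1.2. Motivation

In exact arithmetic the shift only has to move the computed eigenvalues out of the way, and it has no effect on the Schur vectors. A large shift slows the eigensolver, so [9] suggests a value near the width of the spectrum. However, the shift does change the eigenvectors of the deflated matrices, and hence the propagation of errors. We therefore ask *how large the shift must be for the amplification of errors to stay bounded, however many eigenvalues are computed.*

A natural guess is $|\sigma|>2\|A\|$. The displaced eigenvalues then lie outside the disc of radius $\|A\|$, and for small residuals the angles $\theta_j$ are bounded away from zero. This guess turns out to be wrong.

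### 1.3. Overview of results

Let $\|A\|\le1$, let the computed eigenvalues lie in the unit disc, and let the residuals be small.

- For an arbitrary order of computation, the amplification is bounded exactly when $|\sigma|>3/\sqrt2\approx2.1213$ (Theorem 5.2). For $|\sigma|=3$ it is less than $29$. Below the threshold it can be exponential, even if the eigenvector matrix has condition number arbitrarily close to one.
- Suppose that the eigenvalues lie in a compact subset $K$ of the open unit disc, that $K+\sigma$ misses the closed disc, and that the order is dictated by a continuous function. Theorem 5.1 gives a necessary and sufficient condition for bounded amplification, which involves only the level sets of that function and the shift.
- For $\sigma>0$ and the rightmost-first order of [9], there is a threshold $\sigma_R\in(2.03,\,3/\sqrt2\,]$. The amplification is bounded above it and can be exponential below it (Theorem 5.3).

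## 2. Error analysis through a Sylvester equation

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for either of them. The smallest singular value is denoted by $s_{\min}$, and $(x,y)=y^Hx$. A contraction is a matrix of 2-norm at most one.

### 2.1. The algorithm and its backward error

Let $A$ be a complex matrix and let $\sigma\ne0$. A *run* of length $p$ is any execution of the following algorithm.

**Algorithm: Schur–Wielandt deflation with a common shift**

(1) *Start:* Let $U_0$ be empty. Perform steps 2 and 3 for $j=1,\dots,p$.

(2) *Solve:* With $A_{j-1}=A-\sigma U_{j-1}U_{j-1}^H$, obtain a scalar $\lambda_j$ and a unit vector $y_j\notin\operatorname{span}U_{j-1}$. Their residual is $\eta_j=A_{j-1}y_j-\lambda_jy_j$.

(3) *Extend:* Orthonormalize $y_j$ against $U_{j-1}$ to get $u_j$, with $\beta_j=u_j^Hy_j=\sin\theta_j>0$. Set $U_j=[U_{j-1},u_j]$.

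(4) *Project:* Return $U=U_p$ and $R=U^HAU$.

As in [9], we treat $U$ as exactly orthonormal and charge all errors to the residuals. We set
$$E=[\eta_1,\dots,\eta_p],\qquad F=AU-UR=(I-UU^H)AU .$$
The smallest perturbation of $A$ that makes $\operatorname{span}U$ invariant is $-FU^H$. Thus $\|F\|_*$ is the backward error.

We say that deflation is *uniformly stable* on a class of runs if there is one constant $\kappa$ such that $\|F\|_*\le\kappa\|E\|_*$ for all of them, whatever their length and the order of $A$. It *fails exponentially* on the class if there are $\delta>0$, $\tau<1$ and, for every $p$, a run of length $p$ in the class with
$$\|F\|=\delta,\qquad \|E\|_F=O(\tau^p).$$

### 2.2. The basic estimate

Let $M$ be normal, and suppose that its spectrum lies in $|\mu|\ge\|T\|+g$, where $g>0$. The equation $YM-TY=Q$ then has the unique solution
$$Y=\sum_{k\ge0}T^kQM^{-k-1},\qquad \|Y\|_*\le\|Q\|_*/g. \tag{2.1}$$
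We denote by $X(T,M)$ the solution for $Q=I$. For two such pairs, the difference $X-X'$ solves the equation with $Q=X'(M'-M)+(T-T')X'$. Hence
$$\|X(T,M)-X(T',M')\|\le\big(\|T-T'\|+\|M-M'\|\big)/g^2. \tag{2.2}$$
In the 2-norm these facts also hold for bounded operators on a Hilbert space.

Given a run, put $\mu_j=\lambda_j+\sigma$ and $M=\operatorname{Diag}\{\mu_1,\dots,\mu_p\}$.

**Proposition 2.1.** *Suppose that $\|A\|\le1$, $|\mu_j|\ge1+g$ and $\|\eta_j\|\le g/2$ for all $j$. Then*
$$\|F\,X(R,M)\|_*\le c_g\|E\|_*,\qquad c_g=2(1+g)/g^2 .$$

*Proof.* Since $U_{j-1}U_{j-1}^Hy_j=y_j-\beta_ju_j$, the definition of $\eta_j$ reads
$$(\mu_jI-A)y_j=\sigma\beta_ju_j-\eta_j .$$
The left side has norm at least $g$, so $|\sigma|\beta_j\ge g/2$. Write $[y_1,\dots,y_p]=UB$ and $D=\operatorname{Diag}\{\beta_j\}$. Then $UBM-AUB=\sigma UD-E$. Multiplying by $I-UU^H$ and by $U^H$ gives
$$FB=(I-UU^H)E,\qquad BM-RB=\sigma D-U^HE .$$
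As $D$ commutes with $M$, (2.1) yields $B=\sigma X(R,M)D-Y$ with $\|Y\|_*\le\|E\|_*/g$. Therefore
$$FX(R,M)\,\sigma D=(I-UU^H)E+FY .$$
The result follows from $\|F\|\le1$ and $\|(\sigma D)^{-1}\|\le2/g$. ∎

Note that the proof does not require $R$ to be nearly triangular.

### 2.3. Several groups of eigenvalues

The order of computation enters through the next proposition.

**Proposition 2.2.** *Under the assumptions of Proposition 2.1, let $M=M_1\oplus\dots\oplus M_m$. Suppose that $s_{\min}(X(T,M_i))\ge1/\Gamma$ for every $i$ and every contraction $T$. Then*
$$\|F\|_*\le\big[(1+c_g\Gamma)^m-1\big]\,\|E\|_* .$$

*Proof.* The case $m=1$ follows from Proposition 2.1. For $m>1$ write $U=[U',U'']$, where $U''$ corresponds to $M_m$. Partition $R$, $X=X(R,M)$ and $F=[F_1,F_2]$ accordingly. Let $F'=AU'-U'R_{11}$ be the error of the shorter run, and put $f=\|F'\|_*$ and $e=\|E\|_*$. Both $R_{21}=U''^HF'$ and $F_1=(I-U''U''^H)F'$ have norm at most $f$.

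The last diagonal block of $XM-RX=I$ is
$$X_{22}M_m-R_{22}X_{22}=I+R_{21}X_{12}.$$
Since $\|X\|\le1/g$, (2.1) gives $\|X_{22}-X(R_{22},M_m)\|_*\le f/g^2$. By Proposition 2.1, $\|F_1X_{12}+F_2X_{22}\|_*\le c_ge$. As $\|F_2\|\le1$, we obtain
$$\|F_2X(R_{22},M_m)\|_*\le c_ge+f/g+f/g^2\le c_g(e+f).$$
The matrix $R_{22}$ is a contraction, so $\|F_2\|_*\le c_g\Gamma(e+f)$. Thus $\|F\|_*+e\le(1+c_g\Gamma)(f+e)$, and we conclude by induction. ∎

## 3. The exclusion number

We must now decide when $X(T,M)$ stays away from singularity for all contractions $T$. In this section $\mathcal M$ is a nonempty compact subset of $\{|\mu|\ge1+g\}$.

### 3.1. Definition

For points $\mu_1,\dots,\mu_n\in\mathcal M$, let $C$ be the Cauchy matrix with entries $C_{jl}=1/(\mu_j\bar\mu_l-1)$. We define the *exclusion number* $\gamma(\mathcal M)\ge0$ by
$$\gamma(\mathcal M)^2=\inf\Big\{\sum_{i=1}^n(G_i)_{ii}\;:\;G_i\succeq0,\ \ G_1+\dots+G_n=C\Big\}, \tag{3.1}$$
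where the infimum is also taken over $n$ and the points. This number is unchanged when $\mathcal M$ is rotated about the origin or conjugated.

For fixed points, (3.1) is the state exclusion program of [5] with Gram matrix $C$. The following lemma adapts [5, Theorem 3.1].

**Lemma 3.1.** *We have*
$$\gamma(\mathcal M)=\inf\Big\|\sum_{k\ge0}M^{-k-1}f_k\Big\| .$$
*Here $(f_k)$ ranges over orthonormal sequences in a Hilbert space, and $M=\sum_i\mu_iP_i$ over finite sums in which $\mu_i\in\mathcal M$ and the $P_i$ are orthogonal projectors adding up to $I$.*

*Proof.* The vectors $v_j=\sum_k\mu_j^{-k-1}f_k$ satisfy $(v_j,v_l)=C_{jl}$. The matrices $G_i=[(P_iv_j,P_iv_l)]_{j,l}$ are therefore feasible in (3.1). Their value is $\sum_i\|P_iv_i\|^2=\|\sum_kM^{-k-1}f_k\|^2$.

Conversely, given feasible $G_i$, write each as the Gram matrix of vectors $v_{i1},\dots,v_{in}$ in an infinite-dimensional space $\mathcal H_i$. The vectors $v_j=\bigoplus_iv_{ij}$ have Gram matrix $C$. So there is an isometry from $\ell^2$ into $\bigoplus_i\mathcal H_i$ that sends $(\mu_j^{-k-1})_{k\ge0}$ to $v_j$ for every $j$. Take for $f_k$ the images of the coordinate vectors, and for $P_i$ the projector onto $\mathcal H_i$. ∎

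Moving each $\mu_i$ by at most $\varepsilon$, to another point of $\{|\mu|\ge1+g\}$, changes $M^{-k-1}$ by at most $(k+1)(1+g)^{-k-2}\varepsilon$. Summing over $k$, we get
$$\gamma(\mathcal M')\ge\gamma(\mathcal M)-\varepsilon/g^2 \tag{3.2}$$
whenever every point of $\mathcal M'\subset\{|\mu|\ge1+g\}$ is within $\varepsilon$ of $\mathcal M$.

### 3.2. Relation with the Sylvester equation

**Proposition 3.2.** *(a) If $T$ is a contraction and $M$ is a normal matrix with spectrum in $\mathcal M$, then*
$$s_{\min}(X(T,M))\ge\gamma(\mathcal M)\sqrt{g/(g+2)} .$$

*(b) If $\gamma(\mathcal M)=0$ and $0<\varepsilon<g$, there are a diagonal matrix $M$ with entries in $\mathcal M$ and a matrix $T$ with $\|T\|\le1+\varepsilon$ such that $X(T,M)$ is singular.*

*Proof.* (a) Let $M^H=\sum_i\nu_iP_i$ be the spectral decomposition. For a unit vector $u$ put $x_i=(\nu_iI-T^H)^{-1}u$. Then $X(T,M)^Hu=\sum_iP_ix_i$. Define
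$$a_j=\nu_j(x_j,u),\qquad b_j=(a_j-1)\oplus(I-TT^H)^{1/2}x_j .$$
Expanding $(T^Hx_j,T^Hx_l)$ by means of $T^Hx_j=\nu_jx_j-u$ gives
$$(\nu_j\bar\nu_l-1)(x_j,x_l)=a_j\bar a_l-(b_j,b_l). \tag{3.3}$$
Taking $l=j$ shows that $\|b_j\|<|a_j|$. By the Schur product theorem, the matrix with entries
$$Q_{jl}=\frac1{a_j\bar a_l-(b_j,b_l)}=\sum_{k\ge0}\frac{(b_j,b_l)^k}{(a_j\bar a_l)^{k+1}}$$
is positive semidefinite. So are the matrices $G_i=[(P_ix_j,P_ix_l)Q_{jl}]_{j,l}$. By (3.3), they add up to $[1/(\nu_j\bar\nu_l-1)]$. Hence
$$\gamma(\mathcal M)^2\le\sum_i\|P_ix_i\|^2Q_{ii}.$$
Finally, $\|x_i\|\ge1/(|\nu_i|+1)$, so (3.3) gives $Q_{ii}\le(|\nu_i|+1)/(|\nu_i|-1)\le(g+2)/g$.

(b) Apply Lemma 3.1 to the conjugate set, truncate the series and multiply it by the operator. This gives a normal $M$ with finite spectrum in $\mathcal M$, and orthonormal vectors $f_0,\dots,f_m$, for which
$$e=\sum_{k=0}^m(M^H)^{-k}f_k$$
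is as small as we wish. Restrict $M$ to the finite-dimensional span of the vectors $P_if_k$.

Let $S_0=\sum_{k<m}f_{k+1}f_k^H$ and $V=I-ef_0^H$, and define $T$ by $T^H=VS_0V^{-1}$. Then $\|T\|\le(1+\|e\|)/(1-\|e\|)$. The nonzero vector $u=Vf_0=f_0-e$ satisfies $(T^H)^ku=f_k$ for $1\le k\le m$, and $(T^H)^ku=0$ for $k>m$. Therefore
$$M^HX(T,M)^Hu=u+(e-f_0)=0 .$$
A unitary change of basis makes $M$ diagonal. ∎

### 3.3. The case of a disc

Let $\mathcal M$ be the closed disc of radius $\rho>0$ with real center $d>1+\rho$. As is customary for Sylvester equations, we make the two circles concentric by a Möbius map. Define $t>1$ by $t+1/t=(d^2+1-\rho^2)/d$. Then $(d-t)(d-1/t)=\rho^2$, so $t$ and $1/t$ are inverse points for both circles. Put
$$\psi(\lambda)=\frac{t\lambda-1}{t-\lambda},\qquad w(\mu)=\frac{t-\mu}{t\mu-1}.$$
The function $w$ maps $\mathcal M$ onto the disc $|w|\le r$, where
$$r=\frac{d-t}{t\rho}<1,\qquad r+\frac1r=\frac{d^2-1-\rho^2}{\rho}. \tag{3.4}$$
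The function $\psi$ is an automorphism of the unit disc. It maps contractions to contractions, because
$$\|(tI-T)x\|^2-\|(tT-I)x\|^2=(t^2-1)\big(\|x\|^2-\|Tx\|^2\big).$$
Moreover, $1-\psi(\lambda)w(\mu)=(t^2-1)(\mu-\lambda)/[(t-\lambda)(t\mu-1)]$. Using this on each eigenspace of $M$, we find
$$X(T,M)=(t^2-1)(tI-T)^{-1}\Big[\sum_{k\ge0}\psi(T)^kw(M)^k\Big](tM-I)^{-1}. \tag{3.5}$$

**Proposition 3.3.** *For this disc, $\gamma(\mathcal M)>0$ if and only if $r<1/2$, that is, if and only if $d^2>(1+2\rho)(1+\rho/2)$. If $\rho=1$ and $r<1/2$, then*
$$s_{\min}(X(T,M))\ge\frac{1-2r}{d+2} \tag{3.6}$$
*for every contraction $T$ and every normal $M$ with spectrum in $\mathcal M$.*

*Proof.* Let $r<1/2$. The bracket in (3.5) differs from $I$ by at most $r/(1-r)$. Hence
$$s_{\min}(X(T,M))\ge\frac{t-1}{t(d+\rho)-1}\cdot\frac{1-2r}{1-r}.$$
For $\rho=1$ we have $d=t+1/t$ and $r=t^{-2}$, and this is (3.6). By (2.2), the matrix $X(T,M)$ stays nonsingular for $\|T\|\le1+\varepsilon$, with some $\varepsilon>0$ independent of $M$. Proposition 3.2(b) then implies $\gamma(\mathcal M)>0$.

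For $n\ge3$, let $r_n$ be the positive root of $x+x^2+\dots+x^{n-1}=1$. These roots decrease to $1/2$. If $r>1/2$, choose $n$ with $r_n\le r$. Let $S$ be the cyclic shift of order $n$ and let $J=I-2e_1e_1^H$. Define a unitary $T$, and a normal $M$ with spectrum in $\mathcal M$, by
$$\psi(T)=JS^{-1}J,\qquad w(M)=r_nS. \tag{3.7}$$
The vector $JS^{-k}JS^ke_1$ equals $e_1$ if $n$ divides $k$, and $-e_1$ otherwise. So the bracket in (3.5) sends $e_1$ to
$$\frac{1-r_n-\dots-r_n^{n-1}}{1-r_n^n}\,e_1=0 .$$
Thus $X(T,M)$ is singular, and $\gamma(\mathcal M)=0$ by Proposition 3.2(a). For $r=1/2$, enlarge the disc slightly and use (3.2). ∎

The condition $1>r+r^2+\cdots$ is a limiting form of the exclusion criterion for circulant Gram matrices in [5, Theorem 5.1].

## 4. Construction of unstable runs

In an exact run $R$ is triangular and $X(R,M)$ has diagonal $1/\sigma$, so it is never singular. We now show that a singular $X(T,M)$, with $T$ unrelated to $M$, nevertheless produces unstable runs.

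### 4.1. From a triangular matrix to a run

**Lemma 4.1.** *Let $T$ be upper triangular with diagonal entries $\lambda_1,\dots,\lambda_p$. Put $\mu_j=\lambda_j+\sigma$ and $M=\operatorname{Diag}\{\mu_j\}$, and suppose that $\|T\|<\min_j|\mu_j|$. For any scalar $a$ and any $\delta>0$, there are a unit vector $f$ and a run on*
$$A=\begin{pmatrix}T&0\\ \delta f^H&a\end{pmatrix}$$
*that computes $\lambda_1,\dots,\lambda_p$, with $u_j=e_j$, $\|\eta_j\|\le\delta$ and*
$$\|F\|=\delta,\qquad \|E\|_F\le\delta\,(|\sigma|+2\|T\|)\,s_{\min}(X(T,M)).$$

*Proof.* The $j$-th column of $X=X(T,M)$ is $x_j=(\mu_jI-T)^{-1}e_j$. Its $j$-th entry is $1/\sigma$, and its later entries vanish. If $P$ is the projector onto the first $j-1$ coordinates, then
$$(T-\sigma P)x_j=(\mu_jx_j-e_j)-(\sigma x_j-e_j)=\lambda_jx_j .$$
Let $y_j$ be $\sigma x_j/\|\sigma x_j\|$ with a zero appended. Then $u_j=e_j$, $F=\delta e_{p+1}f^H$ and $\|\eta_j\|=\delta|f^Hx_j|/\|x_j\|$. We have $1/\|x_j\|\le|\sigma|+2\|T\|$, so it suffices to choose $f$ with $\|f^HX\|=s_{\min}(X)$. ∎

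In this run $\|A\|\le\max\{\|T\|,|a|\}+\delta$. Each $\lambda_j$ is an exact eigenvalue of both $A$ and $A_{j-1}$.

### 4.2. Block Toeplitz matrices

We use the familiar fact that sections of a Toeplitz operator of nonzero index can have exponentially small singular values [2, 8].

Let $\Phi(z)=\sum_k\Phi_kz^k$ be a bounded analytic $n\times n$ matrix function on $|z|<1$. Suppose that $\Phi_0$ is diagonal, and that the diagonal entries of $M_0=\Phi_0+\sigma I$ exceed $\sup\|\Phi\|$ in modulus. Let $\mathbf T_0$ be the infinite upper triangular matrix with blocks $\Phi_{l-j}$, $l\ge j\ge0$. The correspondence between such functions and matrices is multiplicative, and $\|\mathbf T_0\|=\sup\|\Phi\|$.

For an infinite upper triangular $\mathbf T$ near $\mathbf T_0$, put
$$\mathbf X=X(\mathbf T,\ \operatorname{Diag}\mathbf T+\sigma I).$$
Let $s_p(\mathbf T)$ be the smallest singular value of the leading $p\times p$ section of $\mathbf X$. By triangularity, this section is the matrix $X$ of Lemma 4.1 for the leading section $T_p$ of $\mathbf T$. For $\mathbf T=\mathbf T_0$ we get the block Toeplitz matrix $\mathbf X_0$ of the function
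$$G(z)=X(\Phi(z),M_0).$$

**Proposition 4.2.** *Let $|z_0|<1$.*

*(a) We have $\limsup_p s_p(\mathbf T_0)\le s_{\min}(G(z_0))$.*

*(b) If $G(z_0)$ is singular, there are $\varepsilon_0>0$ and $\tau<1$ such that $s_p(\mathbf T)=O(\tau^p)$ for each upper triangular $\mathbf T$ with $\|\mathbf T-\mathbf T_0\|\le\varepsilon_0$.*

*Proof.* Split a nonzero $x\in\ell^2$ into its first $p$ entries $x'$ and the remainder $x''$. For large $p$,
$$s_p(\mathbf T)\le\big(\|\mathbf Xx\|+\|\mathbf X\|\,\|x''\|\big)/\|x'\|. \tag{4.1}$$
If $x=(z_0^kv)_{k\ge0}$, then $\mathbf X_0x=(z_0^kG(z_0)v)_{k\ge0}$. This proves (a).

Since $G(0)=I/\sigma$, we can choose $\vartheta\in(|z_0|,1)$ such that $\det G$ has no zero on $|z|=\vartheta$. For a bounded block upper triangular $\mathbf Y$, let $\mathbf Y^\vartheta$ have the blocks $\vartheta^{l-j}Y_{jl}$. This is an average, with the Poisson kernel, of diagonal unitary similarities of $\mathbf Y$. Hence $\|\mathbf Y^\vartheta\|\le\|\mathbf Y\|$.

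The Gohberg–Krein theorem [2, Chapter 6] states that a block Toeplitz operator whose symbol is continuous and invertible on the unit circle is Fredholm. With our convention for the blocks, its index is the winding number of the determinant of the symbol. So the index of $\mathbf X_0^\vartheta$ is the number of zeros of $\det G$ in $|z|<\vartheta$, which is positive.

By (2.2) and the stability of the index, $\mathbf X^\vartheta$ also has positive index when $\varepsilon_0$ is small. It therefore has a nonzero null vector $(v_k)\in\ell^2$. Then $x=(\vartheta^kv_k)$ satisfies $\mathbf Xx=0$ and $\|x''\|=O(\vartheta^{p/n})$. Now (4.1) proves (b). ∎

The function $\Phi$ can be made to pass through any given matrix $T$. Let $\phi$ map the unit disc conformally onto a thin convex neighborhood of $[0,1]$, with $\phi(0)=0$. For a diagonal $\Lambda$, set
$$\Phi(z)=\Lambda+\phi(z)(T-\Lambda). \tag{4.2}$$
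Then $\Phi(0)=\Lambda$, and $\Phi(z_0)=T$ at $z_0=\phi^{-1}(1)$. By convexity of the norm, $\sup\|\Phi\|$ is as close as we wish to $\max\{\|\Lambda\|,\|T\|\}$.

## 5. Stability theorems

### 5.1. The general criterion

Let $K$ be a compact subset of the closed unit disc on which $|\lambda+\sigma|\ge1+g$, with $g>0$. Let $h$ be a continuous real function on $K$. We call a run *admissible* if
$$\lambda_j\in K,\qquad h(\lambda_1)\ge\dots\ge h(\lambda_p),\qquad \|\eta_j\|\le g/2 .$$
The choice $h=0$ allows every order, and $h(\lambda)=\operatorname{Re}\lambda$ is the order used in [9].

**Theorem 5.1.** *(a) If $\gamma(L+\sigma)>0$ for every nonempty level set $L$ of $h$, then deflation is uniformly stable on the admissible runs with $\|A\|\le1$.*

*(b) Otherwise, for every $\varepsilon>0$, it fails exponentially on the admissible runs with $\|A\|\le1+\varepsilon$.*

*(c) If $K$ lies in the open unit disc, the condition in (a) is also necessary for the conclusion of (a).*

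*Proof.* (a) For $b\in h(K)$, the compact sets $K_{b,\varepsilon}=\{\lambda\in K:|h(\lambda)-b|\le\varepsilon\}$ shrink to a level set as $\varepsilon\to0$. By (3.2), $\gamma(K_{b,\varepsilon}+\sigma)>0$ for some $\varepsilon=\varepsilon(b)>0$. Finitely many of the intervals $(b-\varepsilon(b),b+\varepsilon(b))$ cover $h(K)$. Let $\gamma_0$ be the least of the corresponding exclusion numbers.

Partition an interval containing $h(K)$ into $m$ intervals shorter than a Lebesgue number of this cover. An admissible run then splits into at most $m$ consecutive groups, each with its eigenvalues in one of the selected sets. Propositions 3.2(a) and 2.2 apply with $\Gamma=\gamma_0^{-1}\sqrt{(g+2)/g}$.

(b) Let $\gamma(L+\sigma)=0$, and assume without loss of generality that $\varepsilon<g$. By Proposition 3.2(b), there are a diagonal $\Lambda$ with entries in $L$ and a matrix $T$ with $\|T\|\le1+\varepsilon/3$ such that $X(T,\Lambda+\sigma I)$ is singular. Take $\Phi$ as in (4.2), with $\sup\|\Phi\|\le1+2\varepsilon/3$. Now apply Proposition 4.2(b), and then Lemma 4.1 with $a\in L$ and $\delta=\varepsilon/3$.

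(c) With the same $\Lambda$ and $T$, put $T'=T/(1+\varepsilon)$. Both $\Lambda$ and $T'$ have norm less than one. By (2.2), $s_{\min}(X(T',\Lambda+\sigma I))\le\varepsilon/(g-\varepsilon)^2$. Use (4.2) with $T'$, so that $\sup\|\Phi\|<1$. For small $\delta$ and large $p$, Proposition 4.2(a) and Lemma 4.1 give admissible runs with $\|A\|\le1$ and $\|E\|_F/\|F\|=O(\varepsilon)$. Since $\varepsilon$ is arbitrary, no constant $\kappa$ exists. ∎

### 5.2. Eigenvalues in arbitrary order

**Theorem 5.2.** *Consider the runs with $\|A\|\le1$ and $|\lambda_j|\le1$ for all $j$.*

*(a) Let $|\sigma|>3/\sqrt2$, and define $r\in(0,1/2)$ by $r+1/r=|\sigma|^2-2$. If $\|\eta_j\|\le(|\sigma|-2)/2$ for all $j$, then*
$$\|F\|_*\le\frac{2(|\sigma|-1)(|\sigma|+2)}{(|\sigma|-2)^2(1-2r)}\;\|E\|_* .$$

*(b) Let $0<|\sigma|<3/\sqrt2$ and $\chi>1$. Then deflation fails exponentially, even on matrices that have an eigenvector matrix of condition number at most $\chi$ and eigenvalues at least $c/\sqrt p$ apart. The constant $c>0$, and the constants in the definition of failure, depend on $\sigma$ and $\chi$.*

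*(c) If $|\sigma|=3/\sqrt2$, deflation is not uniformly stable, whatever positive tolerance is imposed on the residuals.*

*Proof.* After a rotation we may assume $\sigma>0$. Part (a) follows from Proposition 2.1 with $g=\sigma-2$ and from (3.6) with $d=\sigma$.

For the other parts put $\sigma_n=r_n^{1/2}+r_n^{-1/2}$. These numbers exceed $2$ and increase to $3/\sqrt2$. Take $\rho=1$ and $d=\sigma_n$ in Section 3.3, so that $r=r_n$. The eigenvalues of the matrix $M$ in (3.7) then lie on the boundary of $\mathcal M$. We thus have *unitary* matrices $T$ and $\Lambda=M-\sigma_nI$ such that $X(T,\Lambda+\sigma_nI)$ is singular.

(b) Choose $n$ with $q=\sigma/\sigma_n<1$, and set
$$\Lambda_0=q\begin{pmatrix}\Lambda&0\\0&T\end{pmatrix},\qquad \Omega=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}.$$
Let $\phi$ map the unit disc conformally onto the $\varepsilon$-neighborhood of $[0,\pi/2]$, with $\phi(0)=0$. Define
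$$V(z)=e^{\phi(z)\Omega},\qquad \Phi(z)=V(z)\Lambda_0V(z)^{-1}.$$
Since $\Omega$ is skew-Hermitian of norm one, $\|V(z)^{\pm1}\|\le e^\varepsilon$. For small $\varepsilon$,
$$\sup\|\Phi\|\le qe^{2\varepsilon}<\min\{1,\ q(\sigma_n-1)\}.$$
The eigenvalues of $\Lambda_0+\sigma I$ have modulus at least $q(\sigma_n-1)$. So Section 4.2 applies in an orthonormal basis that diagonalizes $\Lambda_0$.

At $z_0=\phi^{-1}(\pi/2)$ we have $V(z_0)=\Omega$ and $\Phi(z_0)=q(T\oplus\Lambda)$. Thus $G(z_0)$ has the singular direct summand $q^{-1}X(T,\Lambda+\sigma_nI)$.

The infinite matrices satisfy $\mathbf T_0=\mathbf V\mathbf\Lambda_0\mathbf V^{-1}$, where $\mathbf\Lambda_0$ is diagonal, $\mathbf V$ is unit upper triangular and $\|\mathbf V^{\pm1}\|\le e^\varepsilon$. Move the diagonal entries of $\mathbf\Lambda_0$ in turn, each by at most $\varepsilon_1$, so that the $j$-th is at distance at least $\varepsilon_1/\sqrt j$ from its predecessors. This is possible because $j-1$ discs of that radius cannot cover a disc of radius $\varepsilon_1$. Call the result $\mathbf\Lambda$, and let $\mathbf T=\mathbf V\mathbf\Lambda\mathbf V^{-1}$. For small $\varepsilon_1$ we have $\|\mathbf T\|<1$, and Proposition 4.2(b) applies.

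Use Lemma 4.1 on the sections $T_p$, with fixed $a\in(\|\mathbf T\|,1)$ and $\delta\le1-a$. This gives exponential failure with $\|A\|\le1$ and the stated separation. Finally, with $v^H=\delta f^H(T_p-aI)^{-1}$,
$$A=\begin{pmatrix}I&0\\ v^H&1\end{pmatrix}\begin{pmatrix}T_p&0\\0&a\end{pmatrix}\begin{pmatrix}I&0\\ -v^H&1\end{pmatrix}.$$
Since $T_p$ is diagonalized by a section of $\mathbf V$, the matrix $A$ has an eigenvector matrix of condition number at most
$$e^{2\varepsilon}\big(1+\delta/(a-\|\mathbf T\|)\big)^2 .$$
This is below $\chi$ if $\varepsilon$, and then $\delta$, are small enough.

(c) For $0<q<1$, (2.2) gives
$$s_{\min}\big(X(qT,\,q\Lambda+\sigma I)\big)\le\frac{2(1-q)+\sigma-\sigma_n}{(\sigma_3-2)^2}.$$
The right side tends to zero as $q\to1$ and $n\to\infty$. Diagonalize $\Lambda$, and apply (4.2) to $q\Lambda$ and $qT$. Proposition 4.2(a) and Lemma 4.1, with $a=0$ and $\delta$ small, make $\|E\|_F/\|F\|$ arbitrarily small. ∎

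The scale of the shift need not be $\|A\|$ when more is known about the matrix. Suppose that $A+A^H\preceq2\omega I$ and $\|A\|\le\alpha$, and that the $\lambda_j$ lie in a disc of center $\lambda_0$ and radius $\rho>0$. Then deflation is uniformly stable, for small residuals and in any order, as soon as
$$\operatorname{Re}(\lambda_0+\sigma)>\omega+\tfrac54\rho . \tag{5.1}$$
The constant and the residual tolerance depend on $\alpha,\omega,\lambda_0,\rho$ and $\sigma$. Indeed, for $\ell>0$ we have $\|A+\ell I\|\le b$, where $b^2=\ell^2+2\omega\ell+\alpha^2$. For large $\ell$, (5.1) implies
$$|\lambda_0+\sigma+\ell|^2>(b+2\rho)(b+\rho/2).$$
Propositions 3.3, 3.2(a) and 2.1 then apply to $(A+\ell I)/b$ with the shift $\sigma/b$.

### 5.3. Rightmost eigenvalues first

The level sets of $\operatorname{Re}\lambda$ in the closed unit disc are its vertical chords. We define
$$\sigma_R=\sup\{\sigma>2:\ \gamma(L+\sigma)=0\text{ for some vertical chord }L\}.$$

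**Theorem 5.3.** *We have $2.03<\sigma_R\le3/\sqrt2$. Consider the runs with $\|A\|\le1$, $|\lambda_j|\le1$ and $\operatorname{Re}\lambda_1\ge\dots\ge\operatorname{Re}\lambda_p$.*

*(a) If $\sigma>\sigma_R$, deflation is uniformly stable on those with $\|\eta_j\|\le(\sigma-2)/2$.*

*(b) If $0<\sigma<\sigma_R$, it fails exponentially, even on runs in which each $\lambda_j$ is exactly the unique rightmost eigenvalue of $A_{j-1}$.*

*Proof.* The upper bound follows from Proposition 3.3. For the lower bound take
$$\mu_0=\sqrt{1.16},\qquad \mu_\pm=\mu_0\pm0.3i,\qquad \sigma=\sqrt{1.16}+\sqrt{0.91}>2.03 .$$
The three points $\mu-\sigma$ lie on a vertical chord. After scaling their Cauchy matrix to unit diagonal, we find
$$|C_{0\pm}|^2=4/13,\qquad |C_{+-}|=5/13 .$$
This matrix is the sum of three positive semidefinite matrices. Two are supported on the index pairs $\{0,+\}$ and $\{0,-\}$, with diagonal $(1/2,\,8/13)$. The third is supported on $\{+,-\}$, with diagonal $(5/13,\,5/13)$. Each omits a different index, so the value of (3.1) is zero.

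Part (a) is Theorem 5.1(a). For (b), choose $\sigma'>\max\{\sigma,2\}$ and a chord $L$ with $\gamma(L+\sigma')=0$. Carry out the construction of Theorem 5.1(b) with $K=L$ and the shift $\sigma'$. Before applying Lemma 4.1, add $\varepsilon_1/j$ to the $j$-th diagonal entry of $\mathbf T_0$. Proposition 4.2(b) permits this for small $\varepsilon_1>0$.

The real parts of the $\lambda_j$ now decrease strictly. They exceed those of $a$ and of all the displaced eigenvalues $\lambda_i-\sigma'$. Hence $\lambda_j$ is the unique rightmost eigenvalue of $A_{j-1}$. Multiplying the matrix and the shift by $\sigma/\sigma'<1$ gives $\|A\|\le1$, provided $\varepsilon$ and $\varepsilon_1$ are small. ∎

If we enlarge these matrices by a $1\times1$ diagonal block $\lambda_1-\sigma$, the runs are unaffected and the norms remain bounded. The shift then equals the horizontal width of the spectrum. So this choice of shift does not by itself ensure uniform stability.

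## 6. Summary and conclusion

With a common shift, the stability of Schur–Wielandt deflation is governed by the exclusion numbers of the translated level sets of the ordering. Under the normalization of Theorem 5.2, the threshold for an arbitrary order is $3/\sqrt2$. For $2<|\sigma|<3/\sqrt2$, errors can grow exponentially although the displaced eigenvalues are well separated from the wanted ones, no angle $\theta_j$ is small, and the eigenvalues are almost perfectly conditioned. Computing the eigenvalues from right to left lowers the threshold by less than five percent, if at all.

The negative results concern the worst case for large $p$, and the growth rate in our examples may be close to one. They do not conflict with the good behavior reported in [9] for a few eigenvalues. We have not found a closed form for $\sigma_R$. Nor have we treated unequal shifts, or the real variant that deflates a conjugate pair in one step.
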